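# Faster Rates for Online Functional Data Analysis under Local Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-pass estimation of the mean of random curves observed with noise at random points. The mean squared increments near $t$ are assumed to equal $L_t^2|u-v|^{2H_t}$, up to a relative error $O(|u-v|^{2\beta})$. With $i$ curves and about $N$ measurements, the best quadratic risk available under this assumption is $N^{-2H_t/(2H_t+1)}+i^{-1}$. We show that $H_t$ can be replaced by the strictly larger exponent $\alpha_t=H_t+\beta/(1+2H_t+2\beta)$, with no added condition on the mean. The new rate holds for the risk averaged over shrinking intervals, where we prove a matching minimax lower bound. It also holds at almost every point, up to a logarithmic factor. Our estimator does not use $H$, $L$ or $\beta$, needs only second moments, and allows one measurement per curve. We also obtain polynomially faster rates for the covariance function.

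**Key words:** Adaptive estimator; Block thresholding; Hölder exponent; Minimax rate; Streaming data

**MSC2020:** 62R10; 62G05; 62C20

## 1 Introduction

In functional data analysis each observation is a curve, and most procedures start from estimates of the mean and covariance functions. The curves are usually seen only through noisy values at scattered points, so some smoothing is needed, and the right amount depends on an unknown regularity. When the curves arrive in a stream, that amount must be chosen without returning to past data.

Optimal rates are well understood when a smoothness class is given. Cai and Yuan (2011) found the minimax integrated risk for the mean when the sample paths lie in a Sobolev space. Zhang and Wang (2016), Kassi and Patilea (2025), Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026) impose smoothness directly on the mean. For streams, Yang and Yao (2023) studied kernel estimators of smooth mean and covariance functions.

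A different approach, developed by Golovkine et al. (2022, 2023), assumes only a *local regularity* condition on the mean squared increments of the process. Its exponent $H_t$ can be learned from the curves. The work closest to ours is Patilea and Racine (2024), who made this approach recursive. Suppose that curve $i$ has $M_i\asymp i^c$ random design points, with $c>0$ and $2cH_t\ne1$, and put $N_i=iM_i$. Their Proposition 2 bounds the quadratic risk for the mean at $t$ by a multiple of

$$N_i^{-2H_t/(2H_t+1)}+i^{-1}.\tag{1}$$

This has the form of the Cai–Yuan rate and has been regarded as optimal. To our knowledge, no faster rate has been derived from local regularity alone, even for batch estimators.

We show that (1) is sharp at a prescribed point only because the least favorable process may depend on that point. Local regularity is a two-sided condition, and it makes second differences at nearby locations almost orthogonal. By Bessel's inequality, few of them can have a large expectation. It follows that the mean has, in quadratic average, the regularity

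$$\alpha_t=H_t+\frac{\beta}{1+2H_t+2\beta},\tag{2}$$

where $\beta>0$ is the remainder exponent already present in the definition of local regularity. Our main result is a one-pass adaptive estimator whose locally averaged risk has the order

$$r_i(t)=N_i^{-2\alpha_t/(2\alpha_t+1)}+i^{-1},\tag{3}$$

together with a matching lower bound. For example, the class with $H=\beta=1/2$ contains the Ornstein–Uhlenbeck process. On this class $N_i^{-1/2}$ improves to $N_i^{-4/7}$, and the parametric rate is reached with $i^{3/4}$ points per curve instead of $i$.

Several of our tools are borrowed. The exponent (2) lies between $H$ and $H+1/2$, the regularity of the Cameron–Martin space of fractional Brownian motion (Decreusefond and Üstünel, 1999). Decorrelation by vanishing moments is classical (Istas and Lang, 1997). The estimator combines block thresholding (Hall et al., 1998; Cai, 1999) with medians over independent groups (Nemirovsky and Yudin, 1983) and the usual doubling trick. The conflict between pointwise and integrated optimality was identified by Cai et al. (2007), building on Brown and Low (1996).

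Section 2 sets out the model and Section 3 establishes the regularity of the mean. Section 4 presents the estimator with its upper and lower bounds, and Section 5 treats the covariance. All proofs are in the Appendix.

## 2 The framework

Let $X$ be a process with continuous paths on $\mathcal T=[0,1]$. Write

$$\mu(t)=\mathbb EX_t,\qquad \gamma(s,t)=\mathbb E(X_sX_t),\qquad \Gamma(s,t)=\gamma(s,t)-\mu(s)\mu(t).$$

### 2.1 Data

Curve $i$ provides the pairs $(T_m^{(i)},Y_m^{(i)})$, where

$$Y_m^{(i)}=X^{(i)}(T_m^{(i)})+\sigma(T_m^{(i)})e_m^{(i)},\qquad 1\le m\le M_i.$$

**(D1)** The $X^{(i)}$, $T_m^{(i)}$ and $e_m^{(i)}$ are mutually independent copies of $X$, $T$ and $e$. Moreover, $\mathbb Ee=0$, $\mathbb Ee^2=1$ and $\sigma^2\le B$.

**(D2)** The density of $T$ lies between two positive constants $\underline f$ and $\overline f$.

**(D3)** The integers $M_i\ge1$ satisfy $M_j\le AM_i$ whenever $j\le2i$, for a constant $A$.

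Condition (D3) covers $M_i\asymp i^c$ for every $c\ge0$. We treat the $M_i$ as fixed; independent random $M_i$ are handled by conditioning.

### 2.2 Local regularity

**(H1)** The functions $H:\mathcal T\to[\underline H,\overline H]\subset(0,1)$ and $L:\mathcal T\to[\underline L,\overline L]\subset(0,\infty)$ are Lipschitz continuous.

Put $\theta(u,v)=\mathbb E(X_u-X_v)^2$ and fix $S,\beta,\Delta_0>0$. The class $\mathcal X=\mathcal X(H,L)$ consists of the processes with $\sup_t\mathbb EX_t^2\le B$ and

$$\big|\theta(u,v)-L_t^2|u-v|^{2H_t}\big|\le S|u-v|^{2H_t+2\beta},\qquad u\le t\le v,\quad v-u\le\Delta_0.\tag{4}$$

This is condition (3) of Patilea and Racine (2024). Every second-order process satisfying it has bounded second moments, so $B$ only makes our constants uniform. We do not need their sub-Gaussian condition, their conditions on a pilot estimator, or continuity of $\sigma$ and of the design density.

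The constants in $\lesssim$ and $\asymp$ depend only on the constants above and on the threshold sequence chosen in Section 4.1.

## 3 Regularity of the mean function

For a function $g$ and an interval $I$, let

$$\omega^2(g;I)=\min_{p\text{ affine}}\frac1{|I|}\int_I(g-p)^2.$$

For $h\in\{1,1/2,1/4,\dots\}$, let $I_h(t)$ be the dyadic interval of length $h$ containing $t$. Dyadic intervals are half-open and closed on the left, with the opposite convention when $t=1$.

**Proposition 1.** *Assume (H1). Let $X\in\mathcal X$, let $\xi$ be a random variable with $\mathbb E\xi^2\le1$, and put $\mu_\xi(t)=\mathbb E(\xi X_t)$.*

*(a) If $I_1,\dots,I_K\subset\mathcal T$ are consecutive intervals of length $h$, and $t$ belongs to their union, then*

$$\frac1K\sum_{k=1}^K\omega^2(\mu_\xi;I_k)\lesssim\frac{h^{2H_t}}K+(Kh)^{2H_t+2\beta}.$$

*(b) For every dyadic $h$ and every interval $V\subset\mathcal T$ with $|V|\ge h^{1/(1+2\beta)}$,*

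$$\frac1{|V|}\int_Vh^{-2\alpha_t}\,\omega^2(\mu_\xi;I_h(t))\,dt\lesssim1.$$

The mean corresponds to $\xi=1$. Taking $K=1$ in (a) gives the usual squared bias $h^{2H_t}$, which leads to (1). The two terms in (a) are instead balanced by $K=K_t(h):=\lceil h^{-2(\alpha_t-H_t)}\rceil$, for which

$$h^{2H_t}/K\asymp(Kh)^{2H_t+2\beta}\asymp h^{2\alpha_t},\qquad Kh\le2h^{1/(1+2\beta)}.\tag{5}$$

## 4 Online mean function estimation

### 4.1 The estimator

Divide the stream into epochs $\{n,\dots,2n-1\}$, for $n=1,2,4,\dots$. At time $i$ we report the estimate from the last completed epoch.

Within an epoch, let $\mathfrak m$ be the largest power of two not exceeding $M_n$. Let $J$ be the largest integer with $2^J\le\max\{1,n/\log^3(3n)\}$, and set

$$N=n\mathfrak m,\qquad h_j=2^{-j}/\mathfrak m,\qquad v_j=2^j/n=1/(Nh_j),\qquad j\ge0.$$

By (D3), every curve in the epoch has at least $\mathfrak m/A$ points. Also $n\asymp i$ and $N\asymp N_i$. We call the dyadic intervals of length $h_j$ the cells of level $j$.

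*The basic recursion.* Fix a group of curves, a level $j$, and a dyadic interval $D$ with $h_j\le|D|\le1/\mathfrak m$. From each curve having design points in $D$, retain one of these observations, uniformly at random. For $u\in D$, let $I^-$ and $I^+$ be the left and right thirds of $I_{h_j}(u)$.

Start from $q_u=0$ and $\widehat P_j(u)=0$. Wait for a retained observation $(T^-,Y^-)$ with $T^-\in I^-$, and then for a later one $(T^+,Y^+)$ with $T^+\in I^+$. Update

$$y=\frac{(T^+-u)Y^-+(u-T^-)Y^+}{T^+-T^-},\qquad q_u\leftarrow q_u+1,\qquad \widehat P_j(u)\leftarrow\widehat P_j(u)+\frac{y-\widehat P_j(u)}{q_u},\tag{6}$$

and repeat.

*Estimation.* Run (6) on the odd-numbered curves, for $0\le j\le J$, with $u=t$ and $D=I_{h_j}(t)$. For $j\ge1$, put $\widehat d_j(t)=\widehat P_j(t)-\widehat P_{j-1}(t)$.

*Selection.* For $1\le j\le J$, let $\ell_j$ be the largest power of two not exceeding $\min(j^3,2^{j-1})$. Define a block, and a set of $\ell_j$ points in it, by

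$$D_j(t)=I_{\ell_jh_{j-1}}(t),\qquad \mathcal C_j(t)=D_j(t)\cap(t+h_{j-1}\mathbb Z).$$

Deal the even-numbered curves in turn into $2(2j+1)$ groups. In group $g$, run (6) at levels $j$ and $j-1$, with $D=D_j(t)$ and $u\in\mathcal C_j(t)$. Call the difference of the two estimates $Z_g(u)$. For $\mathcal D\subset\mathcal C_j(t)$, let

$$U_j(\mathcal D)=\operatorname*{median}_{1\le g\le2j+1}\ \sum_{u\in\mathcal D}Z_{2g-1}(u)Z_{2g}(u).$$

Set $\kappa_j(t)=1$ if $U_j(\mathcal C_j(t))>\ell_jv_j$ or $U_j(\{t\})>\lambda_jjv_j$, and $\kappa_j(t)=0$ otherwise. The estimator is

$$\widehat\mu^{(i)}(t)=\widehat P_0(t)+\sum_{j=1}^J\kappa_j(t)\widehat d_j(t).\tag{7}$$

Here $(\lambda_j)$ is non-decreasing, $1\le\lambda_j\le j$, and $\lim_j\lambda_j>\lambda_0$. The constant $\lambda_0$ depends only on $A,B,\underline f,\overline f$; see the proof of Lemma 2. The choice $\lambda_j=1+\log j$ is always admissible and requires no knowledge of the model.

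### 4.2 Theoretical guarantees

Write $R_i(t)=\mathbb E\{\widehat\mu^{(i)}(t)-\mu(t)\}^2$, $\eta=1/(5+10\beta)$ and $\lambda^{(i)}=\lambda_{\lceil\log_2i\rceil}$.

**Proposition 2.** *Assume (H1) and (D1) to (D3). Let $X\in\mathcal X$ and $i\ge2$.*

*(a) For every interval $V\subset\mathcal T$ with $|V|\ge N_i^{-\eta}$,*

$$\frac1{|V|}\int_V\frac{R_i(t)}{r_i(t)}\,dt\lesssim1.$$

*(b) For every $t\in\mathcal T$,*

$$R_i(t)\lesssim\big(\lambda^{(i)}\log N_i/N_i\big)^{2H_t/(2H_t+1)}+i^{-1}.$$

*(c) For every $\epsilon>0$ and almost every $t$, we have $R_i(t)=o\{r_i(t)\log^{1+\epsilon}i\}$ as $i\to\infty$.*

*(d) Let $0<\epsilon\le\min_t(\alpha_t-H_t)$. Outside a set of Hausdorff dimension at most $1-2\epsilon$, part (b) holds with $\alpha_t-\epsilon$ in place of $H_t$, with a constant depending on $t$ and $X$.*

This gain cannot be obtained by a better analysis of the earlier estimator. In the sparse regime $2cH_t<1$, the estimator in Proposition 2 of Patilea and Racine (2024) is a design-weighted average of responses. The expected number of responses it uses is

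$$O\Big(\sum_{j\le i}M_jN_j^{-1/(2H_t+1)}\Big)=O\big(N_i^{2H_t/(2H_t+1)}\big).$$

If $\inf\sigma>0$, the Cauchy–Schwarz and Jensen inequalities show that the noise alone gives it a risk of order at least (1). Hence (7) is polynomially more accurate at almost every point of the sparse regime, for every process in the class.

In the following lower bounds, $\widetilde\mu$ ranges over all estimators based on the first $i$ curves. This includes batch estimators that know $H$, $L$ and $\beta$.

**Proposition 3.** *Assume (H1) and (D1) to (D3), with $e$ Gaussian, $\sigma\ge\underline\sigma>0$ and $B\ge9\overline L^2$. Suppose that either*

- *$H$ and $L$ are constant, and $S,\beta>0$ are arbitrary; or*
- *$\beta<\min(1/2,1-\overline H)$ and $S\ge2S_0$, with $S_0$ from Lemma 3.*

*The following statements hold for large $i$, with constants that also depend on $\underline\sigma$.*

*(a) For every interval $V\subset\mathcal T$ with $|V|\ge N_i^{-\eta}$,*

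$$\inf_{\widetilde\mu}\sup_{X\in\mathcal X}\frac1{|V|}\int_V\frac{\mathbb E\{\widetilde\mu(t)-\mu(t)\}^2}{r_i(t)}\,dt\gtrsim1.$$

*(b) At a prescribed $t$, the minimax quadratic risk over $\mathcal X$ is at least of order (1).*

*(c) There is a centered Gaussian process $W\in\mathcal X$ with the following property. For each $\nu>0$ there is $c_\nu>0$ such that, for large $i$ and all $t$ and $\widetilde\mu$,*

$$\mathbb E_W\widetilde\mu(t)^2\le N_i^{-\nu-\frac{2H_t}{2H_t+1}}\quad\Longrightarrow\quad\sup_{X\in\mathcal X}\mathbb E\{\widetilde\mu(t)-\mu(t)\}^2\ge c_\nu\Big(\frac{\log N_i}{N_i}\Big)^{\frac{2H_t}{2H_t+1}}.$$

In particular, for constant $H$ and $L$, the minimax integrated risk over $\mathcal X$ has the exact order $N_i^{-2\alpha/(2\alpha+1)}+i^{-1}$. The proof uses only Gaussian processes, so stronger moment assumptions would not improve this rate.

Part (c) explains the logarithm in Proposition 2(b). Suppose that $M_i\asymp i^c$ with $2c\overline H<1$. By Markov's inequality, any estimator satisfying Proposition 2(a) meets the hypothesis of (c), for some $\nu>0$, on at least half of $\mathcal T$. With bounded $(\lambda_j)$, our estimator pays exactly the resulting price.

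### 4.3 Implementation aspects

Each curve is read once and then discarded. For one evaluation point, the procedure stores $O(\sum_{j\le J}j\ell_j)=O(\log^5i)$ numbers. A curve enters one group per level, so it is processed in $O(M_i\log i)$ operations. The medians are computed once per epoch.

By comparison, the recursion of Patilea and Racine (2024) stores a bounded number of values per point and refreshes its estimate after every curve. We do not address their fixed design results or their central limit theorem, and we have not studied finite-sample performance.

## 5 Online covariance function estimation

Suppose now that $M_i\ge2$. Fix $(s,t)$ and two levels $j,j'$, and put $I=I_{h_j}(s)$ and $I'=I_{h_{j'}}(t)$. Split the observations of each curve at random into two parts whose sizes differ by at most one. When possible, retain at random one observation in $I$ from the first part and one in $I'$ from the second.

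Wait successively for four curves whose retained design points $(s_{ab},t_{ab})$ lie in $I^a\times I'^b$, for $a,b\in\{-,+\}$. Let $\Pi_{ab}$ be the product of the two retained responses. As in (6), keep the running average $\widehat P_{jj'}$ of

$$y=\sum_{a,b}\frac{s_{-a,-b}-s}{s_{-a,-b}-s_{ab}}\cdot\frac{t_{-a,-b}-t}{t_{-a,-b}-t_{ab}}\,\Pi_{ab}.\tag{8}$$

From the odd-numbered curves, form

$$\widehat d_{jj'}=\widehat P_{jj'}-\widehat P_{j-1,j'}-\widehat P_{j,j'-1}+\widehat P_{j-1,j'-1},$$

where terms with a negative index are zero.

For $1\le l=j+j'\le J$, compute the same difference in $2(2l+1)$ groups of even-numbered curves. Keep $\widehat d_{jj'}$ if the median of the $2l+1$ paired products exceeds $l^2v_l$. Let $\widehat\gamma(s,t)$ be $\widehat d_{00}$ plus the terms kept, and put

$$\widehat\Gamma^{(i)}(s,t)=\widehat\gamma(s,t)-\widehat\mu^{(i)}(s)\,\widehat\mu_{\rm old}(t),$$

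where $\widehat\mu_{\rm old}$ is (7) computed from the preceding epoch.

**Proposition 4.** *Add $M_i\ge2$ and $\sup_t\mathbb EX_t^4\le B^2$ to the conditions of Proposition 2, and let $i\ge3$. For all $s,t$, with $H_{s,t}=\min(H_s,H_t)$,*

$$\mathbb E\{\widehat\Gamma^{(i)}(s,t)-\Gamma(s,t)\}^2\lesssim N_i^{-\frac{2H_{s,t}}{2H_{s,t}+1}}\log^5N_i+i^{-1}.$$

*Moreover, with $\underline\alpha=\min_t\alpha_t$,*

$$\mathbb E\iint(\widehat\Gamma^{(i)}-\Gamma)^2\lesssim\Big\{N_i^{-\frac{2\underline\alpha}{2\underline\alpha+1}}+(iM_i^2)^{-\frac{\underline\alpha+\underline H}{\underline\alpha+\underline H+1}}\Big\}\log^5N_i+i^{-1}.$$

Corollary 1 of Patilea and Racine (2024) gives $(iM_i^2)^{-H_{s,t}/(H_{s,t}+1)}+i^{-1}$ off the diagonal. Our first bound is polynomially smaller throughout the sparse regime $2cH_{s,t}<1$, and it includes the diagonal.

The mechanism behind the first bound is known for batch integrated risk. Cai and Yuan (2010) obtained a univariate rate from tensor product structure. Belhakem (2026) used the same restriction on $j+j'$ under a one-sided increment condition. Our second bound relies on Proposition 1 and is polynomially faster than that univariate rate in the sparse regime. We do not claim that it is minimax.

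## A Proofs

We repeatedly use the following consequence of (H1). For $0<x\le1$,

$$|u-t|\log(1/x)\lesssim1\quad\Longrightarrow\quad x^{H_u}\asymp x^{H_t}\ \text{ and }\ x^{\alpha_u}\asymp x^{\alpha_t}.\tag{9}$$

### A.1 Proofs on the regularity of the mean

**Proof of Proposition 1.** Let $\mathcal J=\bigcup_kI_k$ and $\delta=Kh$. Since $|\mu_\xi|\le\sqrt B$, we may assume in (a) that $\delta\le\min(\Delta_0,1/2)$.

*Step 1: freezing the exponent.* We claim that

$$\big|\theta(u,v)-L_t^2|u-v|^{2H_t}\big|\lesssim\delta^{2H_t+2\beta},\qquad u,v,t\in\mathcal J.\tag{10}$$

Put $\varphi_x(w)=L_w^2x^{2H_w}$. Apply (4) at the point $u$ and use (9). It then remains to show that $|\varphi_x(u)-\varphi_x(t)|\lesssim\delta^{2H_t+2\beta}$ for $x\le\delta$. By (H1), the left side is $O\{\delta^{2H_t+1}\log(1/\delta)\}$. This settles the case $\beta<1/2$.

If $\beta\ge1/2$, apply (4) to an interval $[w,w+y]$, once at each endpoint. Comparing the two bounds gives, for $y\le\min(\Delta_0,1/2)$,

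$$\big|\log(L_{w+y}/L_w)+(H_{w+y}-H_w)\log y\big|\lesssim y^{2\beta}.$$

Hence $|H_{w+y}-H_w|\lesssim y/|\log y|$, so $H$ is constant. The same display now gives $|L_u-L_t|\lesssim\delta^{2\beta}$, and (10) follows.

*Step 2: duality.* Let $g_k$ be the residual of the least squares affine fit to $\mu_\xi$ on $I_k$, extended by zero. Put $g=\sum_kg_k$. Then $\int g=0$ and

$$\|g\|_2^2=\int g\mu_\xi=\mathbb E\Big(\xi\int gX\Big).$$

By the Cauchy–Schwarz inequality and (10),

$$\begin{aligned}\|g\|_2^4&\le\mathbb E\Big(\int gX\Big)^2=-\frac12\iint g(u)g(v)\theta(u,v)\,du\,dv\\&\lesssim\Big|\iint g(u)g(v)|u-v|^{2H_t}\,du\,dv\Big|+\delta^{2H_t+2\beta}\|g\|_1^2.\end{aligned}\tag{11}$$

Each $g_k$ is orthogonal to affine functions. It is therefore the second derivative of a $C^1$ function supported in the closure of $I_k$, with $L^1$ norm at most $h^2\|g_k\|_1$. For $|k-l|\ge2$, two integrations by parts in each variable give

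$$\Big|\iint g_k(u)g_l(v)|u-v|^{2H_t}\,du\,dv\Big|\lesssim h^{2H_t}(1+|k-l|)^{2H_t-4}\|g_k\|_1\|g_l\|_1.$$

For $|k-l|\le1$ this bound is immediate.

We have $\|g_k\|_1\le h^{1/2}\|g_k\|_2$ and $2H_t-4<-2$. Summing over $k$ and $l$, the last double integral in (11) is therefore $O(h^{2H_t+1}\|g\|_2^2)$. Also $\|g\|_1^2\le\delta\|g\|_2^2$. Thus

$$\|g\|_2^2\lesssim h^{2H_t+1}+\delta^{2H_t+2\beta+1}.$$

Dividing by $\delta$ proves (a).

*Step 3: covering.* For $t\in V$, choose a union $\mathcal J_t\subset\mathcal T$ of $K_t(h)$ consecutive dyadic intervals of length $h$ that contains $t$. This is possible because $K_t(h)\le1/h$. By (a), (5) and (9),

$$\int_{\mathcal J_t}h^{-2\alpha_u}\omega^2(\mu_\xi;I_h(u))\,du\lesssim|\mathcal J_t|.$$

There are finitely many distinct $\mathcal J_t$, each of length at most $2|V|$. A minimal subfamily covering $V$ covers no point more than twice, so its total length is at most $10|V|$. Summing over this subfamily proves (b). $\square$

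### A.2 Proofs on the mean function estimation

We may take $n$ large, since otherwise the risks are bounded and $i^{-1}\gtrsim1$.

Let $T^-$ and $T^+$ be independent, with the law of $T$ conditioned on the left and right thirds of $I=I_{h_j}(u)$, respectively. Define

$$P_jg(u)=\mathbb E\,\frac{(T^+-u)g(T^-)+(u-T^-)g(T^+)}{T^+-T^-},\qquad Q_0=P_0,\qquad Q_j=P_j-P_{j-1}.$$

The two weights are at most $3$ in absolute value. Hence $|P_jg(u)|\lesssim|I|^{-1}\int_I|g|$ by (D2). Moreover, $P_j$ reproduces affine functions. For continuous $g$ we therefore have

$$g=\sum_{j\ge0}Q_jg,\qquad |Q_jg(u)|\lesssim\omega(g;I_{h_{j-1}}(u))\quad(j\ge1).\tag{12}$$

Write $d_j=Q_j\mu$.

**Lemma 1.** *Run (6) on $n'$ curves, at points $u\in D$ lying in distinct cells of level $j$. Then*

$$\widehat P_j(u)=\mathbf 1\{q_u>0\}P_j\mu(u)+\zeta(u),$$

*where the $\zeta(u)$ are centered and uncorrelated. Furthermore,*

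$$\mathbb E\zeta(u)^2\le C2^j/n',\qquad \mathbb P(q_u=0)\le2\exp(-n'2^{-j}/C),$$

*with $C$ depending only on $A,B,\underline f,\overline f$.*

**Proof.** Label each curve by the third of a cell containing its retained point, with a separate label if it has none. The labels determine the pairs used in (6), and different pairs use different curves.

Given the labels, the retained observations are independent. Each design point has the law of $T$ conditioned on its third, and $\mathbb E(Y\mid T)=\mu(T)$, $\mathbb E(Y^2\mid T)\le2B$. Thus the $\widehat P_j(u)$ are conditionally independent. On $\{q_u>0\}$ they have conditional mean $P_j\mu(u)$ and conditional variance $O(1/q_u)$.

Let $F$ be the law of $T$. Since $\mathfrak m|D|\le1$, a curve with $M\ge\mathfrak m/A$ points has a given label $I^\pm$ with probability

$$\{1-(1-F(D))^M\}\frac{F(I^\pm)}{F(D)}\gtrsim\mathfrak m|D|\,\frac{h_j}{|D|}=2^{-j}.$$

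The number of observations accepted at $u$ therefore stochastically dominates a binomial variable with parameters $n'$ and $p\asymp2^{-j}$. The count $q_u$ is the integer part of half this number. Chernoff's bound gives $\mathbb P(q_u<n'p/8)\le2e^{-n'p/8}$, an inequality that is trivial when $n'p<4$. It follows that $\mathbb E(\mathbf 1\{q_u>0\}/q_u)\lesssim1/(n'p)$, which completes the proof. $\square$

**Lemma 2.** *Let $1\le j\le J$, and let $(\mathcal D,\tau)$ be either $(\mathcal C_j(t),\ell_jv_j)$ or $(\{t\},\lambda_jjv_j)$. Put $a^2=\sum_{u\in\mathcal D}d_j(u)^2$. Then*

$$a^2\,\mathbb P\{U_j(\mathcal D)\le\tau\}\lesssim\min(a^2,\tau).$$

*If $a^2\le\tau/2$, then also $\mathbb P\{U_j(\mathcal D)>\tau\}\lesssim16^{-j}$.*

**Proof.** Each group has at least $n/(24j)$ curves, and $n2^{-j}/j\gtrsim\log^2n$. By Lemma 1, the probability that any of the counts $q_u$ vanishes is $O(n^{-4})$. This is absorbed in both conclusions, because $16^{-j}\ge n^{-4}$ and $a^2\lesssim|\mathcal D|\le n\tau$.

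We may therefore replace the vector $Z_g$ by $d+\zeta_g$, where $d=(d_j(u))_{u\in\mathcal D}$ and the $\zeta_g$ are independent and centered. Lemma 1, applied at levels $j$ and $j-1$, gives

$$\mathbb E\langle\zeta_g,x\rangle^2\le w|x|^2\quad\text{for all }x,\qquad w=C_0jv_j.$$

Each product $\langle d+\zeta_{2g-1},d+\zeta_{2g}\rangle$ has mean $a^2$ and variance at most $2wa^2+|\mathcal D|w^2$. Put

$$\vartheta_j=8w/\tau+4|\mathcal D|w^2/\tau^2.$$

We now apply Chebyshev's inequality. If $a^2\le\tau/2$, a product exceeds $\tau$ with probability at most $\vartheta_j$. If $a^2\ge2\tau$, it is at most $\tau$ with probability at most $\vartheta_j\tau/a^2$.

The median lies on the wrong side of $\tau$ only if $j+1$ of the $2j+1$ independent products do. Its two error probabilities are thus at most $(4\vartheta_j)^{j+1}$ and $(4\vartheta_j)^{j+1}\tau/a^2$.

For the first test, $\vartheta_j\lesssim j^2/\ell_j\to0$. For the second, $\vartheta_j=8C_0/\lambda_j+4C_0^2/\lambda_j^2$, which is eventually below $1/64$ if we take $\lambda_0=600C_0$. In both cases $(4\vartheta_j)^{j+1}\lesssim16^{-j}$ for all $j$. Finally, the first conclusion is trivial when $a^2<2\tau$. $\square$

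**Proof of Proposition 2.** By (12), $\widehat\mu^{(i)}-\mu=\sum_{j\ge0}\mathcal E_j$, where

$$\mathcal E_0=\widehat P_0-d_0,\qquad \mathcal E_j=\kappa_j\widehat d_j-d_j\quad(1\le j\le J),\qquad \mathcal E_j=-d_j\quad(j>J).$$

Lemma 1 gives $\mathbb E\mathcal E_0^2\lesssim1/n$ and $\mathbb E(\widehat d_j-d_j)^2\lesssim v_j$. Since $\kappa_j$ and $\widehat d_j$ are independent, for $1\le j\le J$ we have

$$\mathbb E\mathcal E_j^2\lesssim\mathcal V_j+\mathcal B_j,\qquad \mathcal V_j=v_j\,\mathbb P(\kappa_j=1),\qquad \mathcal B_j=d_j^2\,\mathbb P(\kappa_j=0).$$

Let $\overline d_j^{\,2}(t)$ be the average of $d_j^2$ over $\mathcal C_j(t)$. If both $d_j^2$ and $\overline d_j^{\,2}$ are at most $v_j/2$, Lemma 2 gives $\mathbb P(\kappa_j=1)\lesssim16^{-j}$. Using also its first conclusion for $\mathcal D=\{t\}$, we obtain

$$\mathcal V_j\lesssim\min\big(v_j,\ d_j^2+\overline d_j^{\,2}\big)+8^{-j}/n,\qquad \mathcal B_j\lesssim\min(d_j^2,\ \lambda_jjv_j).\tag{13}$$

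All points of $\mathcal C_j(t)$ share the same block test. Lemma 2 therefore gives $\sum_{u\in\mathcal C_j(t)}\mathcal B_j(u)\lesssim\ell_jv_j$. Averaging over $\mathcal C_j(t)$ preserves integrals over a block $D$, so

$$\int_D\mathcal B_j\lesssim|D|v_j,\qquad \int_D\overline d_j^{\,2}=\int_Dd_j^2.\tag{14}$$

*(a)* By subdividing $V$, assume that $N_i^{-\eta}\le|V|\le2N_i^{-\eta}$. Let $V'$ be the set of points of $\mathcal T$ within distance $|V|$ of $V$, and put

$$\alpha=\min_{t\in V'}\alpha_t,\qquad h_*=N^{-1/(2\alpha+1)},\qquad \|\mathcal E\|_V^2=\frac1{|V|}\int_V\mathbb E\mathcal E^2.$$

Then $r_i(t)\asymp h_*^{2\alpha}+1/n$ on $V$. Since $\underline H<\alpha<3/2$ and $h_J\asymp N^{-1}\log^3n$, we have $h_J<h_*\le N^{-1/4}$.

If $j\ge1$ and $h_j>h_*$, cover $V$ by blocks. From (13) and (14),

$$\|\mathcal E_j\|_V^2\lesssim v_j\Big(1+\frac{\ell_jh_j}{|V|}\Big)\lesssim\frac1{Nh_j}+N^{\eta-1}\log^3N.$$

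If $1\le j\le J$ and $h_j\le h_*$, the blocks have length $O(N^{-1/4}\log^3N)$. Those meeting $V$ thus lie in $V'$. Also $h_{j-1}^{1/(1+2\beta)}\le|V'|$. By (13), (14), (12) and Proposition 1(b),

$$\|\mathcal E_j\|_V^2\lesssim\frac1{|V|}\int_{V'}d_j^2+\frac{8^{-j}}n\lesssim h_j^{2\alpha}+\frac{8^{-j}}n.$$

This bound holds for $j>J$ as well. Minkowski's inequality now yields

$$\|\widehat\mu^{(i)}-\mu\|_V\lesssim n^{-1/2}+(Nh_*)^{-1/2}+h_*^\alpha+N^{(\eta-1)/2}\log^{5/2}N.$$

The second and third terms are equal and are at least $N^{-3/8}$. The last is $O(N^{-3/8})$ because $\eta<1/5$. This proves (a).

*(b)* By (12) and Proposition 1(a) with $K=1$, we have $|d_j(u)|\lesssim h_j^{H_u}$ for $j\ge1$. Since $\ell_j\le\log_2^3(1/h_j)$, relation (9) lets us replace $H_u$ by $H_t$ on $\mathcal C_j(t)$.

Hence $\mathbb E\mathcal E_j(t)^2\lesssim h_j^{2H_t}+8^{-j}/n$ for all $j\ge1$. For $j\le J$, (13) also gives $\mathbb E\mathcal E_j(t)^2\lesssim\lambda^{(i)}\log N/(Nh_j)$. Use the first bound when $h_j$ is below $(\lambda^{(i)}\log N/N)^{1/(2H_t+1)}$, a quantity that exceeds $h_J$, and the second bound otherwise. Minkowski's inequality gives (b).

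*(c)* Apply (a) with $V=\mathcal T$ and $i=2^k$. The series $\sum_kk^{-1-\epsilon}R_{2^k}(t)/r_{2^k}(t)$ is integrable, so its terms tend to zero almost everywhere. For $2^k-1\le i<2^{k+1}-1$, we have $R_i=R_{2^k}$ and $r_i\asymp r_{2^k}$. This proves (c).

*(d)* Call a dyadic interval $I$ of length $h$ bad if $\omega(\mu;I)>h^{\alpha_u-\epsilon}$ for some $u\in I$. By Proposition 1(b) and (9), there are $O(h^{2\epsilon-1})$ bad intervals of length $h$.

The points lying within $h\log_2^3(2/h)$ of a bad interval of length $h$, for infinitely many dyadic $h$, therefore form a set of dimension at most $1-2\epsilon$. At any other $t$, (12) gives $|d_j(u)|\le C_th_j^{\alpha_t-\epsilon}$ for all $j\ge1$ and $|u-t|\le j^3h_{j-1}$, in every epoch. The proof of (b) then applies with this exponent. $\square$

### A.3 Proofs of the lower bounds

The reference process is a wavelet-type version of multifractional Brownian motion; see Benassi et al. (1997) and Chi (2001) for related constructions. On $\Omega=(0,\infty)\times\mathbb R$, define

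$$\psi_t(a,b)=(1-|t-b|/a)_+,\qquad \mathfrak c(z)^2=\iint_\Omega a^{2z-2}(\psi_1-\psi_0)^2\,da\,db.$$

For $|u-v|=x$, we have

$$|\psi_u-\psi_v|\le\min(1,x/a),\qquad \int|\psi_u-\psi_v|\,db\le2\min(a,x).\tag{15}$$

Thus $\mathfrak c$ is finite, positive and smooth on $(0,1)$. Let $\mathbb B$ be Gaussian white noise on $\Omega$, and set

$$\chi_t(a)=L_t\,\mathfrak c(H_t)^{-1}a^{H_t-1},\qquad k_t=\chi_t(\psi_t-\psi_{-2}),\qquad W_t=\mathbb B(k_t).$$

**Lemma 3.** *The process $W$ has a continuous version, and $\mathbb EW_t^2\le9\overline L^2$. If $H$ and $L$ are constant, it satisfies (4) with $S=0$. If $\beta<\min(1/2,1-\overline H)$, it satisfies (4) with some finite constant $S_0$.*

**Proof.** Scaling gives $\|\chi_t(\psi_u-\psi_v)\|^2=L_t^2|u-v|^{2H_t}$ for all real $u,v$. This proves the variance bound and the constant case.

In general, let $u\le t\le v$. It suffices to consider small $x=v-u$. Write

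$$k_u-k_v=\chi_t(\psi_u-\psi_v)+\rho_u-\rho_v,\qquad \rho_w=(\chi_w-\chi_t)(\psi_w-\psi_{-2}).$$

Fix $0<\nu<\min(\underline H,1-\overline H,1-2\beta)$. For $w\in\{u,v\}$, the mean value theorem gives

$$|\chi_w-\chi_t|\lesssim xa^{H_t-1}\max(a,1/a)^\nu.$$

By (15), $\|\rho_w\|^2\lesssim x^2$. Splitting the next integral at $x$ and $1$, we also get

$$\begin{aligned}|\langle\chi_t(\psi_u-\psi_v),\rho_w\rangle|&\lesssim x\int_0^\infty a^{2H_t-2}\max(a,1/a)^\nu\min(a,x)\min(1,1/a)\,da\\&\lesssim(x^{1+2H_t-\nu}+x^2)\log(1/x).\end{aligned}$$

Both bounds are $O(x^{2H_t+2\beta})$, which proves (4). Continuity follows from Kolmogorov's criterion. $\square$

**Proof of Proposition 3.** Write $N=N_i$. In both cases of the proposition, $W$ satisfies (4) with $S/2$ in place of $S$.

*Step 1: moving variance into the mean.* Let $\Phi_1,\dots,\Phi_P$ be orthonormal in $L^2(\Omega)$. Suppose that the functions $G_p(t)=\langle k_t,\Phi_p\rangle$ have disjoint supports. For $0<\epsilon\le1/2$, define

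$$X=W+\sum_pG_p\big\{\epsilon+(\sqrt{1-\epsilon^2}-1)\mathbb B(\Phi_p)\big\}.\tag{16}$$

The process $W-\sum_pG_p\mathbb B(\Phi_p)$ is independent of the $\mathbb B(\Phi_p)$. Thus $X$ is Gaussian and continuous, with

$$\mu=\epsilon\sum_pG_p,\qquad \Gamma(u,v)=\Gamma_W(u,v)-\epsilon^2\sum_pG_p(u)G_p(v).$$

It follows that $\mathbb EX_t^2=\mathbb EW_t^2$ and

$$\theta(u,v)=\theta_W(u,v)-2\epsilon^2\sum_{p\ne p'}G_p(u)G_{p'}(v).\tag{17}$$

In particular, $X\in\mathcal X$ whenever $P=1$.

For $h\le1$ and $z\ge0$, let $\phi_{h,z}=h^{-1}\mathbf 1_{[h,2h]\times[z,z+h]}$. This is a unit vector, and $\psi_{-2}$ vanishes on its support. The bump $g_{h,z}(t)=\langle k_t,\phi_{h,z}\rangle$ vanishes outside $(z-2h,z+3h)$. It satisfies $0\le g_{h,z}(t)\lesssim h^{H_t}$ everywhere, and $g_{h,z}(t)\gtrsim h^{H_t}$ on its *core* $[z,z+h]$.

*Step 2: two standard inequalities.* Suppose two laws have Kullback–Leibler divergence $\mathrm{KL}\le1$. By Pinsker's inequality, for any statistic $\widetilde x$ and any numbers $x,x'$,

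$$\mathbb E(\widetilde x-x)^2+\mathbb E'(\widetilde x-x')^2\ge(x-x')^2/7.\tag{18}$$

Next, consider two Gaussian vectors with mean difference $\Delta$ and covariances $\Sigma,\Sigma'\succeq\underline\sigma^2\mathrm{Id}$. Their symmetrized divergence is

$$\tfrac12\Delta^\top(\Sigma^{-1}+\Sigma'^{-1})\Delta+\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\lesssim|\Delta|^2+\|\Sigma-\Sigma'\|_F^2.$$

Apply this conditionally on the design, and use (D2) and (D3). For the data generated by two Gaussian processes, we get

$$\mathrm{KL}\lesssim N\int(\mu-\mu')^2+N\int(\Gamma-\Gamma')^2(u,u)\,du+\frac{N^2}i\iint(\Gamma-\Gamma')^2.\tag{19}$$

*Step 3: the parametric term.* Use (16) with $P=1$, $\Phi_1=\pm\phi_{1,0}$ and $\epsilon=1/(2\sqrt i)$. The two means differ by at least a multiple of $i^{-1/2}$ throughout $\mathcal T$.

The two processes differ only through one independent coordinate, which is normal with mean $\pm\epsilon$ and variance $1-\epsilon^2$. Hence $\mathrm{KL}\le2i\epsilon^2/(1-\epsilon^2)\le1$. By (18), the average of the two risks is $\gtrsim1/i$ at every $t$.

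*Step 4: proof of (a).* Cut $V$ into equal pieces of length between $N^{-\eta}$ and $2N^{-\eta}$. On a piece with left endpoint $t_0$, put

$$\alpha=\alpha_{t_0},\qquad h=N^{-1/(2\alpha+1)},\qquad K=K_{t_0}(h).$$

Call the piece sparse if $h^{2\alpha}\ge1/i$. We have $r_i\asymp h^{2\alpha}$ on a sparse piece and $r_i\asymp1/i$ on any other. If at least half of the pieces are not sparse, Step 3 proves (a).

Otherwise we use Assouad's method (see Tsybakov, 2009). By (5), $Kh=o(N^{-\eta})$. Pack each sparse piece with as many disjoint intervals of length $7Kh$ as possible, and index all these intervals by $p$. In interval $p$, place $K$ adjacent bumps $g_{h,z_{pk}}$, each of width $5h$, leaving a margin $Kh$ at both ends. The cores have total length $\gtrsim|V|$. For signs $\varsigma_{pk}=\pm1$, use (16) with

$$\Phi_p=K^{-1/2}\sum_{k=1}^K\varsigma_{pk}\,\phi_{h,z_{pk}}.$$

By (5) and (9), $|G_p|\lesssim h^\alpha$, and $|G_p|\asymp h^\alpha$ on its cores.

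We check that $X\in\mathcal X$. The sum in (17) vanishes unless $u$ and $v$ lie in the supports of two different functions $G_p$ and $G_{p'}$. In that case it has one nonzero term. The margins give $|u-v|\ge Kh$, with the parameters of interval $p$. So, for $t$ between $u$ and $v$,

$$|G_p(u)|\lesssim h^\alpha\asymp(Kh)^{H_u+\beta}\le|u-v|^{H_u+\beta}\asymp|u-v|^{H_t+\beta}.$$

The same argument applies to $G_{p'}(v)$. Thus (4) holds for every choice of signs, provided $\epsilon$ is a small enough constant.

Now change one sign. The mean changes by $O(\epsilon h^\alpha)$ on an interval of length $5h$. The covariance changes by $O(\epsilon^2h^{2\alpha})$ on a set of area $O(Kh^2)$, and is unchanged on the diagonal. Since $Nh^{2\alpha+1}=1$, (19) gives

$$\mathrm{KL}\lesssim\epsilon^2+\epsilon^4K/i.$$

On a sparse piece, $K\le2h^{-2\alpha}\le2i$. Hence $\mathrm{KL}\le1$ for small $\epsilon$.

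Apply (18) at each point of the corresponding core, and average over all signs. The averaged risk is $\gtrsim\epsilon^2h^{2\alpha}\asymp\epsilon^2r_i(t)$ on every core. Integration proves (a).

*Step 5: proof of (b) and (c).* For $1\le y\le i$, put $h=(y/N)^{1/(2H_t+1)}$. Use (16) with $P=1$ and $\Phi_1=\phi_{h,t}$. Then $x:=\mu(t)\asymp\epsilon h^{H_t}$, and (19) gives

$$\mathrm{KL}(\mathbb P_X,\mathbb P_W)\lesssim\epsilon^2y+\epsilon^4y^2/i\lesssim\epsilon^2y.$$

Taking $y=1$ and a small $\epsilon$, part (b) follows from (18) and Step 3.

For (c), take $y=\log N$. This is allowed for large $i$, because (D3) makes $M_i$ grow at most polynomially. Let $E=\{|\widetilde\mu(t)|\ge x/2\}$. Markov's inequality gives $\mathbb P_W(E)\le N^{-\nu}$ for large $i$. The data processing inequality gives

$$\mathrm{KL}(\mathbb P_X,\mathbb P_W)\ge\mathbb P_X(E)\,\nu\log N-\log2.$$

If $\epsilon^2$ is a small multiple of $\min(\nu,1)$, then $\mathbb P_X(E)\le1/2$ for large $i$. The risk under $X$ is therefore at least $x^2/8$. $\square$

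### A.4 Proofs on the covariance function estimation

**Proof of Proposition 4.** Apply $P_j$ and $Q_j$ to the paths of $X$, and put

$$d_{jj'}(s,t)=\mathbb E\{Q_jX(s)\,Q_{j'}X(t)\}.$$

We have $\mathbb E\{\xi\,Q_jX(t)\}=Q_j\mu_\xi(t)$. Take the supremum over $\xi$, and use (12) and Proposition 1(a) with $K=1$. This gives $\mathbb E\{Q_jX(t)\}^2\lesssim h_j^{2H_t}$ for $j\ge1$. Also $\mathbb E\{Q_0X(t)\}^2\lesssim1$. Consequently $\gamma=\sum_{j,j'\ge0}d_{jj'}$, with absolute convergence.

Write $l=j+j'$ and $x_l=h_jh_{j'}=2^{-l}/\mathfrak m^2$. For $j,j'\ge1$, the Cauchy–Schwarz inequality gives, at $(s,t)$,

$$|d_{j0}|+|d_{0j}|\lesssim h_j^{H_{s,t}},\qquad |d_{jj'}|\lesssim x_l^{H_{s,t}}.\tag{20}$$

Next apply Proposition 1(b), with $\xi$ proportional to $Q_{j'}X(t)$. For $j\ge1$ and $j'\ge0$,

$$\int d_{jj'}(s,t)^2\,ds\lesssim h_j^{2\underline\alpha}\,\mathbb E\{Q_{j'}X(t)\}^2.$$

When $j,j'\ge1$, exchange the two variables and take the geometric mean of the two integrated bounds. In $L^2(\mathcal T^2)$, we obtain

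$$\|d_{j0}\|+\|d_{0j}\|\lesssim h_j^{\underline\alpha},\qquad \|d_{jj'}\|\lesssim x_l^{(\underline\alpha+\underline H)/2}.\tag{21}$$

Label each curve by the rectangle $I^a\times I'^b$ containing its retained pair, if any. The two parts of a curve have independent designs, each with at least $\mathfrak m/(3A)$ points. Each of the four labels therefore has probability $\gtrsim2^{-l}$.

Given the labels, the four design points in each term of (8) are independent. Each has the law of $T$ conditioned on its third. The two errors in $\Pi_{ab}$ are independent, so its conditional mean given the design is $\gamma(s_{ab},t_{ab})$ and its second moment is bounded. Thus (8) has mean $\mathbb E\{P_jX(s)P_{j'}X(t)\}$ and bounded variance.

The proof of Lemma 1 now applies with $2^l$ in place of $2^j$, and four curves per update in place of two. So does the proof of Lemma 2 for a single point, with index $l$ and $\lambda_l=l$. As in (13), the error $\mathcal E_{jj'}$ in the $(j,j')$ term satisfies $\mathbb E\mathcal E_{00}^2\lesssim1/n$ and

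$$\mathbb E\mathcal E_{jj'}^2\lesssim\min(d_{jj'}^2,\ v_l\log^3N)+8^{-l}/n,\qquad l\ge1.\tag{22}$$

For $l>J$, this holds because $\mathcal E_{jj'}=-d_{jj'}$ is bounded and $v_l\log^3N\gtrsim1$.

For $a$ in a compact subset of $(0,\infty)$, summing geometric series gives

$$\sum_{j\ge1}\min\{h_j^a,(Nh_j)^{-1/2}\}\lesssim N^{-\frac a{2a+1}},$$

$$\sum_{l\ge2}l\min\{x_l^a,(n\mathfrak m^2x_l)^{-1/2}\}\lesssim(n\mathfrak m^2)^{-\frac a{2a+1}}\log N.$$

The first sum handles the terms with exactly one zero index. The second handles those with $j,j'\ge1$, since $v_l=1/(n\mathfrak m^2x_l)$. Combining (22) with (20) or (21), Minkowski's inequality proves both stated bounds for $\widehat\gamma-\gamma$.

Finally, the two mean estimates in $\widehat\Gamma^{(i)}$ are independent and have bounded risks. The risk of their product is thus at most a constant times the sum of their risks. Parts (b) and (a) of Proposition 2 complete the pointwise and integrated bounds, respectively. $\square$

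## References

Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

Benassi, A., Jaffard, S., and Roux, D. (1997). Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana*, 13:19–90.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27:898–924.

Cai, T. T., Low, M. G., and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, 13:1–19.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.*, 39:2330–2355.

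Chi, Z. (2001). Construction of stationary self-similar generalized fields by random wavelet expansion. *Probab. Theory Related Fields*, 121:269–300.

Decreusefond, L. and Üstünel, A. S. (1999). Stochastic analysis of the fractional Brownian motion. *Potential Anal.*, 10:177–214.

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2022). Learning the smoothness of noisy curves with application to online curve estimation. *Electron. J. Stat.*, 16:1485–1560.

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2023). Adaptive estimation of irregular mean and covariance functions. arXiv:2108.06507.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Hall, P., Kerkyacharian, G., and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26:922–942.

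Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.*, 33:407–436.

Kassi, O. and Patilea, V. (2025). Optimal inference for the mean of random functions. arXiv:2504.11025.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Patilea, V. and Racine, J. S. (2024). Locally adaptive online functional data analysis. Manuscript, April 25, 2024.

Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y. and Yao, F. (2023). Online estimation for functional data. *J. Amer. Statist. Assoc.*, 118:1630–1644.

Zhang, X. and Wang, J. L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.*, 44:2281–2321.
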